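# Tree packings and the noise threshold for recovering a manifold from a sparse perturbed network

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a proximity graph of constant expected degree on $n$ uniform points of a closed Riemannian manifold of dimension $d\ge2$. Each edge is deleted with a fixed probability $p<1$, and each non-edge is inserted with probability $n^{-\alpha}$, where $0<\alpha<1$. Almost every observed edge is then noise. We determine when the metric of the manifold can still be recovered.

Let $\theta_c$ be the supremum of the numbers $\theta$ for which subgraphs that fractionally pack $\theta$ spanning trees percolate in the local limit of the surviving true graph. If $\alpha\theta_c<1$, no estimate of the pairwise distances has asymptotically smaller mean squared error than a constant guess. If $\alpha\theta_c>1$, and the degree avoids a countable set of values, a polynomial-time filter recovers the geodesic distances, up to a global scale and a vanishing error, on almost all of a giant component. The threshold $1/\theta_c$ lies in $(0,1)$ whenever the surviving true graph is supercritical. The main step is a theorem of Grimmett–Marstrand type for tree-packing percolation in every dimension $d\ge 2$.

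## 1 Introduction

A network often records which points of an unobserved space lie close together. Its shortest paths describe that space only as long as it has no long edges. As Watts and Strogatz showed [22], a few random short-cuts are enough to collapse all distances.

Parthasarathy, Sivakoff, Tian and Wang [17] asked whether this damage can be undone. In their model, a random geometric graph on a doubling space undergoes Erdős–Rényi type deletions and insertions. They proved that filtering edges by the Jaccard index restores the shortest path metric within a factor of $2$. Their analysis needs a true degree much larger than $\log n$, and a noise degree bounded by a power of the true degree. Kahle, Tian and Wang [13] allowed more insertions by filtering with cliques, again at true degree at least of order $\log n$.

**Our work.** We study the same model at *constant* true degree and *polynomial* noise degree $n^{1-\alpha}$, for uniform samples from a closed manifold, and we find the critical exponent $\alpha$.

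The answer comes from a simple count. A collection of $k$ fragments can be placed relative to one another in about $n^{k-1}$ ways, and $e$ prescribed edges between them appear by chance with probability $n^{-\alpha e}$. So a subgraph can be trusted if every partition of it into $k\ge2$ parts cuts more than $(k-1)/\alpha$ edges. This is the Tutte–Nash-Williams condition for packing spanning trees [15, 21].

We prove that the geometry is recoverable when such subgraphs percolate, apart from countably many values of the degree (Theorem 2.4). We also prove that it is lost on the other side of the threshold (Theorem 2.5). The recovery takes polynomial time, and its multiplicative distortion on macroscopic distances tends to $1$.

**Remarks and discussion.** The closest result at constant degree is that of Dubin, Gorski and Michelen [8]. They recover the manifold from the giant component of an *unperturbed* graph. We follow their plan of comparing small patches with Euclidean first-passage percolation. Huang, Jiradilok and Mossel [12] recover Riemannian distances from noisy graphs with distance-dependent edge probabilities, at degree above $\sqrt n$.

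Sharp thresholds are known for some planted graphs of known shape. Ding, Wu, Xu and Yang [6] treat the ring lattice, using maximum likelihood. Lee, Pernice, Rajaraman and Zadik [14] treat planted graphs whose average degree is superlogarithmic in their size, using a decomposition by density. Our lower bound is closest in technique to Riordan's second moment computation for spanning subgraphs [19].

The main difficulty is to pass from an infinite cluster to a finite-size criterion. For ordinary connectivity this is the Grimmett–Marstrand theorem [11]; see [18] for the continuum version and [7] for a recent proof. These proofs explore a cluster and use that the randomness outside it is fresh. Our clusters are not determined by the edges that touch them. They behave like rigid clusters, and for suitable integers $\theta$ they are the rigid clusters of body–bar frameworks [20].

We therefore give a different argument, which deforms space and needs no exploration (Theorem 3.1). It uses the proof of Friedgut's junta theorem [10]. Sharp-threshold tools were earlier applied to discretized Poisson models in [3] and to supercritical percolation in [4, 9].

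## 2 Model for the perturbed network

**Network model.** Let $M$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$ and volume $1$, with distance $d_M$. Fix $\lambda>0$, $p\in[0,1)$ and $\alpha\in(0,1)$, and set
$$r=(\lambda/n)^{1/d},\qquad q=n^{-\alpha}.$$
Let $V$ consist of $n$ independent uniform points of $M$. The true graph $G^*$ joins pairs at distance at most $r$. As in [17], the observed graph $G$ is obtained by deleting each edge of $G^*$ with probability $p$ and inserting each non-edge with probability $q$, all independently. Only the abstract graph $G$ is observed. We write $H$ for the graph of surviving true edges. "With high probability" (w.h.p.) means with probability tending to $1$.

The local limit of $H$ is the following graph $\Gamma_\lambda$. Its vertices form a Poisson process of intensity $\lambda$ in $\mathbb R^d$. Each pair is *open* with probability $1-p$, and the edges are the open pairs at distance at most $1$.

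**Definition 2.1 (Strength, cf. [5]).** For a partition $P$ of the vertices of a finite multigraph, let $e(P)$ count the edges between different parts. The multigraph is *$\theta$-strong* if $e(P)\ge\theta(|P|-1)$ for every $P$. Two vertices of a graph belong to the same *$\theta$-cluster* if some finite $\theta$-strong subgraph contains both.

By [15, 21], being $\theta$-strong is equivalent to having a fractional packing of spanning trees of total weight $\theta$. We need only the following standard facts. Loops are always discarded.

**Lemma 2.2.** Let $\theta>0$.

1. A $\theta$-strong graph is connected, and it stays $\theta$-strong when vertices are identified. A $2\theta$-edge-connected graph is $\theta$-strong.
2. If a subgraph $A\subseteq W$ and the contraction $W/A$ are $\theta$-strong, so is $W$. In particular, the union of two $\theta$-strong graphs with a common vertex is $\theta$-strong.
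3. In a finite graph, at most $\theta(k-1)$ edges run between any $k$ distinct $\theta$-clusters.

*Proof.* Part 1 is immediate from the definition.

For part 2, suppose $k$ parts of $P$ meet $A$. Merging them gives a partition of $W/A$, so $e(P)\ge\theta(|P|-k)+\theta(k-1)$.

For part 3, contract the clusters and take a minimal set of $k$ vertices spanning more than $\theta(k-1)$ edges. A nontrivial partition $P$ of this set has at most $\theta(k-|P|)$ edges inside its parts, so the set is $\theta$-strong. By part 2 the $k\ge2$ clusters form a single cluster, a contradiction. ∎

With $d$ and $p$ fixed, define the nondecreasing function
$$\theta_c(\lambda)=\sup\{\theta>0:\ \Gamma_\lambda\text{ has an infinite $\theta$-cluster with positive probability}\},$$
where $\sup\emptyset=0$.

**Definition 2.3 (Tree-packing filter).** Fix parameters $\theta,J,K$. Two vertices of a graph $G$ are *tied* if some $\theta$-strong subgraph with at most $K$ vertices contains $J$ edge-disjoint paths between them. The filtered graph $F(G)$ has the vertices of $G$, and its edges are the tied pairs.

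Exhaustive search computes $F(G)$ in time $n^{K+O(1)}$.

**Problem statement and main results.** We wish to estimate $d_M$ on $V$ from $G$.

**Theorem 2.4 (Recovery).** Fix $d\ge2$ and $p\in[0,1)$. For all $\lambda$ outside a countable set, and all $\alpha\in(0,1)$ with $\alpha\theta_c(\lambda)>1$, there are parameters $\theta,J,K$ and a constant $\gamma>0$, depending only on $d,p,\lambda,\alpha$, with the following property.

For every $M$ and $\varepsilon>0$, w.h.p. the largest component of $F(G)$ has $\Theta(n)$ vertices. After at most $\varepsilon n$ of them are discarded, the remaining set $V'$ is $\varepsilon$-dense in $M$ and satisfies
$$\max_{u,v\in V'}\Big|\frac r\gamma\, d_{F(G)}(u,v)-d_M(u,v)\Big|\le\varepsilon .$$

**Theorem 2.5 (Impossibility).** Suppose $\alpha\theta_c(\lambda)<1$. Let $D(u,v)$ be uniformly bounded numbers computed from $G$, possibly with knowledge of $M$ and all parameters. Then for every continuous $\varphi:M\times M\to\mathbb R$ with mean zero,
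$$n^{-2}\sum_{u,v\in V}D(u,v)\,\varphi(u,v)\to0\quad\text{in probability}.$$
In particular, no estimator of $d_M$ has asymptotically smaller mean squared error than the best constant.

Let $\lambda_c$ be the critical intensity for ordinary percolation in $\Gamma_\lambda$. Both phases occur whenever $\lambda>\lambda_c$.

**Proposition 2.6.** We have $\theta_c(\lambda)=0$ for $\lambda<\lambda_c$, and $1<\theta_c(\lambda)<\infty$ for $\lambda>\lambda_c$.

## 3 Recovering the metric of $M$

We first study the filter without short-cuts, and then bound their effect. Section 4 combines the two parts.

From now on lengths are measured in units of $r$. The rescaled manifold is $M_n$, and $|x-y|$ denotes distance in $M_n$ or $\mathbb R^d$. We define $\Gamma_\lambda$ on $M_n$ as on $\mathbb R^d$, and couple all intensities monotonically by adding independent layers of points. We write $F_\lambda=F(\Gamma_\lambda)$, and $d_\lambda$ for its shortest path metric. Two standard facts are used repeatedly.

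**(C) Local coupling.** In normal coordinates, lengths and volumes on a ball of radius $S$ in $M_n$ are distorted by a factor $1+O(S^2r^2)$. Hence the layered graph on this ball can be coupled to equal its Euclidean counterpart, except with probability $O(S^{d+2}r^2)$.

**(P) Peierls bound.** Suppose each site of a graph of maximum degree $\Delta$ is *bad* with probability at most $\eta$, independently for pairwise non-adjacent sites. Fix $\varepsilon>0$ and let $\eta\le\eta_0(\varepsilon,\Delta)$. Then, except with probability $e^{-k}$, every connected set of at least $k$ sites containing a given site has a bad fraction below $\varepsilon$. Indeed, the sets of size $j$ contribute at most $(2e\Delta)^j\eta^{\varepsilon j/(\Delta+1)}$.

### 3.1 Deletion only

Call two disjoint balls *linked in a region* if, after the vertices in each ball are identified to one vertex, the two resulting vertices lie in a $\theta$-strong subgraph inside that region.

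A priori, an infinite $\theta$-cluster might join two places only through strong subgraphs much wider than the distance between them. The next theorem rules this out. It is proved in Appendix A.

**Theorem 3.1 (Finite-size criterion).** Let $d\ge2$, and suppose $\Gamma_\lambda$ on $\mathbb R^d$ has an infinite $\theta$-cluster with positive probability. For all $\lambda'>\lambda$ and $\eta>0$ there is $a$ such that the following holds for an unbounded set of $L$. Whenever $L/20\le|x-y|\le L$, the balls $B(x,a)$ and $B(y,a)$ are linked in $\Gamma_{\lambda'}\cap B(x,3L)$ with probability at least $1-\eta$.

We use it to build a well-connected backbone in the filtered graph. A *window* is either all of $M_n$, with $\ell=\log n$, or a ball $B(0,S)\subset\mathbb R^d$, with $\ell=\log S$ and $S\to\infty$.

**Lemma 3.2 (Backbone).** Suppose $\Gamma_{\lambda_0}$ has an infinite $\theta$-cluster with positive probability. Let $\lambda_1>\lambda_0$ and $J\ge1$. There are $K$ and $C$, independent of $M$, and a random assignment of a vertex $x^*\in\Gamma_{\lambda_1}$ to every point $x$, such that w.h.p. the following hold in the window.

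1. For all $x,y$, we have $|x-x^*|\le C\ell$ and $d_{\lambda_1}(x^*,y^*)\le C(|x-y|+\ell)$.
2. Fix $\lambda_1\le\lambda'<\lambda''$. Every vertex $u$ whose component in $F_{\lambda'}$ reaches distance $\ell^4$ from $u$ satisfies $d_{\lambda''}(u,u^*)\le\ell^C$.

In $\mathbb R^d$, the assignment commutes with a lattice of translations and $d_{\lambda_1}(x^*,y^*)$ is integrable.

*Proof.* **Disjoint paths.** Fix $\lambda_0<\lambda_a<\lambda_b<\lambda_1$ and a small $\eta$. Apply Theorem 3.1 at $\lambda_a$ with error $\eta(1-\lambda_a/\lambda_b)^J$.

The graph $\Gamma_{\lambda_a}$ is a thinning of $\Gamma_{\lambda_b}$, which removes any $J$ given vertices with probability $(1-\lambda_a/\lambda_b)^J$. So with probability at least $1-\eta$, the link in $\Gamma_{\lambda_b}$ survives the removal of any $J$ vertices outside the two balls. (This is the sprinkling argument of [1].) By Menger's theorem, the $\theta$-cluster of the two contracted vertices in $B(x,3L)$ then contains $J$ disjoint paths between them.

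**Hubs.** Call a point $x$ of the layer $\Gamma_{\lambda_1}\setminus\Gamma_{\lambda_b}$ a *hub* if every ball of radius $1/10$ centered in $B(x,a)$ contains at least $m$ points of this layer. Select $m$ such points around each point of a $1/10$-net of $B(x,a)$. Add $x$ and all vertices of $\Gamma_{\lambda_b}$ in $B(x,a)$. If $m$ is large, these vertices induce a $(J+2\theta)$-edge-connected graph with probability at least $1-\eta$.

Condition on the positions in the hub layer, and take hubs $x,y$ with $L/20\le|x-y|\le L$. Substitute their two edge-connected graphs for the two contracted vertices. By Lemma 2.2, the result is $\theta$-strong. It has no edge cut of size less than $J$ between $x$ and $y$.

Choose $L$ so large that a given ball of radius $L/100$ contains a hub with probability at least $1-\eta$. Then choose $K\ge J+2\theta+2$ so large that $B(x,4L)$ contains at most $K$ vertices except with probability $\eta$. The two hubs are then tied with probability $1-O(\eta)$. By (C), the same holds on $M_n$.

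**Blocks.** Take a maximal $L/10$-separated set of *centers*, periodic in the Euclidean case. The *representative* of a center is its nearest hub, provided it lies within $L/100$. A center is *good* if it and all centers within $L/2$ have representatives, and its own is tied to all of theirs inside distance $5L$. Otherwise it is bad. A center is bad with probability $O(\eta)$, so (P) applies when centers within $12L$ are called adjacent.

Consider the union of the closed balls of radius $L$ around bad centers. By (P), w.h.p. its components in the window have diameter $O(\ell)$. Fill in the holes of each component, and call the maximal filled components *islands*. Islands are disjoint. Since $d\ge2$, each has a connected boundary, by the unicoherence of $\mathbb R^d$.

Call a point *free* if it is not in the interior of an island. The center nearest to a free point $x$ is good, and we let $x^*$ be its representative. For any other $x$, we use the nearest free point.

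**Part 1.** We use the detour argument of Antal and Pisztora [2]. For free $x,y$, follow a geodesic between them and replace its passage through each island by the boundary of that island. This gives a connected set of free points. The centers within $L/10$ of this set are good, so their representatives connect $x^*$ to $y^*$ in $F_{\lambda_1}$.

The number of these centers is at most a constant times the size of a connected set $N$. This set consists of the centers within $2L$ of the geodesic and the bad centers of the components that it meets. By (P), either $|N|=O(\ell)$ or at most half of $N$ is bad. In both cases $|N|=O(|x-y|+\ell)$, which proves part 1. The exponential tails in (P) give integrability.

**Part 2.** Condition on $\Gamma_{\lambda'}$. For each relevant $u$, fix a self-avoiding path in $F_{\lambda'}$ stopped when it reaches distance $\ell^4$. Its edges have length at most $K$, and islands have diameter $O(\ell)$. So it passes within $K$ of $\ell^2$ free points that are mutually at distance at least $\ell$.

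Let $w$ be one of them, and let $v$ be a path vertex within $K$ of $w$. With probability bounded below, the fresh layer $\Gamma_{\lambda''}\setminus\Gamma_{\lambda'}$ creates a chain of $O(K+L)$ overlapping cliques of size $\lceil J+2\theta\rceil+1$ from $v$ to $w^*$. All pairs in such a clique are tied.

These $\ell^2$ trials are independent, so w.h.p. one succeeds for every $u$. The path from $u$ to $v$ has at most as many edges as there are vertices near $u$, which is $\ell^{O(1)}$. Part 1 joins $w^*$ to $u^*$. ∎

*Proof of Proposition 2.6.* The first claim holds because strong graphs are connected. A vertex of an infinite $\theta$-cluster has degree at least $\theta$. For large $\theta$ such vertices do not percolate, by (P), so $\theta_c<\infty$.

For $\lambda>\lambda_c$, apply Lemma 3.2 with $\theta=1$, $J=2$ and $\lambda_1=\lambda$. It gives an infinite component of tied pairs. Each tied pair lies on a closed trail with at most $K$ vertices. A closed trail has $e(P)\ge|P|$ for nontrivial $P$, so it is $K/(K-1)$-strong. Hence $\theta_c\ge K/(K-1)$. ∎

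Next we show that the filtered metric is asymptotically Euclidean.

**Lemma 3.3.** In the setting of Lemma 3.2, for all but countably many $\lambda>\lambda_1$ there is $\gamma>0$ with the following property. For each $\varepsilon>0$ and each $\lambda'$ close enough to $\lambda$, w.h.p. all vertices $u,v$ and all points $x,y$ of $B(0,S)\subset\mathbb R^d$ satisfy
$$d_{\lambda'}(u,v)\ge\gamma|u-v|-\varepsilon S,\qquad d_{\lambda'}(x^*,y^*)\le\gamma|x-y|+\varepsilon S .$$

*Proof.* Apply Kingman's subadditive ergodic theorem along lattice directions, and use Lemma 3.2(1) to pass to all pairs. This gives a norm $\gamma_\lambda(\cdot)\ge|\cdot|/K$, nonincreasing in $\lambda$, such that
$$\sup_{x,y\in B(0,S)}|d_\lambda(x^*,y^*)-\gamma_\lambda(x-y)|=o(S)\quad\text{in probability}.$$
Let $\lambda''>\lambda$. By Lemma 3.2(2), w.h.p. all vertices $u,v\in B(0,S)$ satisfy
$$d_\lambda(u,v)\ge\gamma_{\lambda''}(u-v)-o(S).\tag{1}$$
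The law of $F_\lambda$ is rotation invariant, so (1) also holds with $u-v$ replaced by any fixed rotation of it. Taking $u=0^*$ and $v=x^*$ gives
$$\max_{|e|=1}\gamma_{\lambda''}(e)\le\min_{|e|=1}\gamma_\lambda(e).$$
The maximum and the minimum are monotone functions of the intensity. At a common continuity point $\lambda$ they therefore have the same value $\gamma$. The lemma follows from the two displayed estimates on $d_\lambda$, applied at nearby intensities. ∎

### 3.2 Insertion only

The noise does create small strong subgraphs, and some of them join distant places. The requirement of $J$ disjoint paths prevents these from producing long ties.

Call a vertex *tainted* if it lies in a $\theta$-strong subgraph of $G$ that has at most $K$ vertices and contains an inserted edge. Both ends of an edge of $F(G)\setminus F(H)$ are tainted.

**Lemma 3.4.** Let $H$ be any graph on $n$ vertices with maximum degree at most $\log n$. Obtain $G$ by inserting edges independently with probability at most $n^{-\alpha}$. Suppose $\delta=\alpha-1/\theta>0$ and $J\ge2/\delta$, and put $j=\lceil12/\delta\rceil$.

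1. W.h.p. every pair tied in $G$ is within $K$ hops in $H$.
2. Each vertex is tainted with probability at most $n^{-\delta+o(1)}$.
3. Let $U$ be a fixed set of at most $n^{\delta/4}$ vertices. With probability at least $1-n^{-2}$, its tainted vertices are covered by $j$ balls of radius $2K$ in $H$.

*Proof.* Let $W$ be a subgraph of bounded size with $e$ inserted edges. Call the components of $W\cap H$ its *fragments*. Once one vertex of a fragment is placed, the rest can be placed in $n^{o(1)}$ ways. A given placement occurs with probability at most $n^{-\alpha e}$. If $W$ is $\theta$-strong and has $k$ fragments, then $k-1\le e/\theta$.

If $W$ ties vertices of different fragments, then $e\ge J$. The expected number of such $W$ is at most $n^{k-\alpha e+o(1)}\le n^{1-\delta J+o(1)}\to0$. This proves part 1.

If $W$ contains a given vertex, the corresponding bound is $n^{k-1-\alpha e+o(1)}\le n^{-\delta e+o(1)}$. This proves part 2.

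If part 3 fails, $U$ has $j$ tainted vertices that are pairwise more than $2K$ hops apart. Let $W$ be the union of the subgraphs that taint them. Each of these vertices is within $K$ hops of an end of an inserted edge of $W$, so $e\ge j/2$.

Suppose $k_0$ fragments contain one of the $j$ vertices and $k_1$ do not. Every fragment touches an inserted edge, so $k_0\le2e$. Identifying the $j$ vertices makes $W$ $\theta$-strong, so $k_1\le e/\theta$. The expected number of such $W$ is at most
$$|U|^{k_0}\,n^{k_1-\alpha e+o(1)}\le n^{-\delta e/2+o(1)}\le n^{-3+o(1)}.\qquad∎$$

## 4 Combined case

*Proof of Theorem 2.4.* **Parameters.** For every admissible rational tuple $(\theta,J,\lambda_0,\lambda_1)$, fix a construction as in Lemma 3.2. Let $\psi(\lambda)$ be the intensity of vertices in infinite components of $F_\lambda$ on $\mathbb R^d$. It is nondecreasing, and $\psi(\lambda_1)>0$. The exceptional set consists of the discontinuities of $\theta_c$ and, for every tuple, the discontinuities of $\psi$ and the exceptions in Lemma 3.3.

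Let $\lambda$ be outside this set, with $\alpha\theta_c(\lambda)>1$. Choose a rational tuple with $\lambda_0<\lambda_1<\lambda$, $1/\alpha<\theta<\theta_c(\lambda_0)$ and $J\ge2/\delta$. This fixes $K$ and $\gamma$.

Given a small $\varepsilon$, choose $\lambda_1<\lambda^{--}<\lambda^-<\lambda<\lambda^+$, with the last four close together. Below, $C$ does not depend on $\varepsilon$. We couple the sample with the Poisson layers so that w.h.p. $\Gamma_{\lambda^-}\subseteq H\subseteq\Gamma_{\lambda^+}$. The graph $H$ has maximum degree at most $\log n$ w.h.p., so Lemma 3.4 applies. Thus $F_{\lambda^-}\subseteq F(G)$, and every edge of $F(G)$ has length at most $K$.

**Regular patches.** Let $S=n^\sigma$ for a sufficiently small constant $\sigma>0$, and take a maximal $S$-separated net in $M_n$. Call a net point $z$ *regular* if both of the following hold.

- Every path of $F_{\lambda^+}$ inside $B(z,3S)$, with ends $u,v$, has at least $\gamma|u-v|-\varepsilon S$ edges.
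- For all $x,y\in B(z,3S)$, some path of $F_{\lambda^{--}}$ with at most $\gamma|x-y|+\varepsilon S$ edges has its ends within $\varepsilon S$ of $x$ and $y$.

Regularity depends only on $B(z,CS)$. By Lemma 3.3 and (C), its probability tends to $1$. By (P), w.h.p. every connected set of at least $2\log n$ net points has an irregular fraction below $\varepsilon$. By Lemma 3.4(3), w.h.p. the tainted vertices of every $B(z,3S)$ lie in $j$ balls of radius $2K$.

**Upper bound.** Split a geodesic from $x$ to $y$ into steps $x_ix_{i+1}$ of length $S$. Suppose the net point nearest to $x_i$ is regular. Lemma 3.2 attaches both ends of the path given by regularity to the backbone, so
$$d_{\lambda^-}(x_i^*,x_{i+1}^*)\le(\gamma+C\varepsilon)S.$$
Every other step, including a final shorter one, costs at most $CS$. Each net point serves $O(1)$ steps, and $M_n$ has diameter $O(1/r)$. Therefore
$$d_{F(G)}(x^*,y^*)\le\gamma|x-y|+C\varepsilon/r\quad\text{for all }x,y.\tag{2}$$

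**Lower bound.** Take a path in $F(G)$ from $u$ to $v$. Put $u_0=u$, and let $u_{i+1}$ be the vertex following the last visit to $B(u_i,S)$. The $u_i$ are $S$-separated, and consecutive ones are within $S+K$ of each other.

The stretch from $u_i$ to $u_{i+1}$ begins with a path from $u_i$ to its first exit from $B(u_i,S)$. On this path, skip from the first to the last visit of each of the $j$ tainted balls. This leaves at most $j+1$ subpaths without tainted vertices, whose end-to-end distances sum to at least $S-O(Kj)$. They are paths of $F_{\lambda^+}$.

So if the net point nearest to $u_i$ is regular, the stretch has at least $(\gamma-C\varepsilon)S$ edges. Each net point is nearest to $O(1)$ of the $u_i$. Summing gives
$$d_{F(G)}(u,v)\ge\gamma|u-v|-C\varepsilon/r\quad\text{for all }u,v\in V.\tag{3}$$

**The giant component.** Call a vertex *far-reaching* in a graph if its component reaches distance $\ell^4$ from it. Let $V'$ be the set of far-reaching vertices of $F_{\lambda^{--}}$. It contains every $x^*$, so it is $O(\ell)$-dense in $M_n$. By Lemma 3.2(2), (2) and (3), the distance estimate of the theorem holds on $V'$ with error $C\varepsilon$.

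Being far-reaching in $F_{\lambda'}$ depends on a neighborhood of polylogarithmic radius. By (C) and Chebyshev's inequality, $F_{\lambda'}$ has $(\psi(\lambda')/\lambda+o(1))n$ far-reaching vertices.

A vertex that is far-reaching in $F(G)$ but not in $F_{\lambda^+}$ lies within $\ell^4+K$ of a tainted vertex. By Lemma 3.4(2), there are $o(n)$ such vertices. By continuity of $\psi$, at most $\varepsilon n$ vertices outside $V'$ are far-reaching in $F(G)$. All remaining vertices lie in components of polylogarithmic size.

Hence, for small $\varepsilon$, the component containing $V'$ is the largest one, and it has at most $\varepsilon n$ other vertices. Renaming $\varepsilon$ completes the proof. ∎

## 5 Beyond the threshold

When strong clusters are finite, we reveal them to the observer. We then show that the edges between them do not disclose where they lie.

*Proof of Theorem 2.5.* Fix $\theta_c(\lambda)<\theta<\theta'<1/\alpha$. In this proof, let $H$ keep each true edge with probability $1-p/(1-q)$. Then $G$ is distributed as the union of $H$ and an independent Erdős–Rényi graph of density $q$. The local limit of $H$ is still $\Gamma_\lambda$.

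W.h.p. $H$ has maximum degree at most $\log n$ and $\sum_v\deg(v)^2=O(n)$. Thus any $o(n)$ vertices have total degree $o(n)$.

**Pieces.** Put $R=\log\log n$ and $N=e^{\sqrt{\log n}}$. Using cubes in finitely many charts, cut $M_n$ into cells of diameter at most $R$, with only a vanishing fraction of the volume within $\sqrt R$ of a cell boundary. Remove the edges between cells, and call the $\theta$-clusters of the remaining graph *pieces*.

The $\theta$-cluster of a typical vertex of $\Gamma_\lambda$ is finite. Under the local coupling, it equals the piece of a typical vertex with probability $1-o(1)$. The same holds jointly, with independent limits, for two typical vertices. Consequently the size of a typical vertex's piece is tight, and the pieces of each fixed isomorphism type are asymptotically uniformly spread over $M$.

Fix a finite partition of $M$ into small *regions* with null boundaries. The *class* of a piece is its isomorphism type together with the region of one of its vertices.

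**Pinning.** First *pin* every piece that has more than $R$ vertices or touches a removed edge. Then apply the following two rules for as long as possible.

- If a class has at most $n/N$ unpinned pieces, pin them all.
- Let $T$ be a set of unpinned pieces. If more than $\theta'|T|$ edges join a piece of $T$ to another piece of $T$ or to a pinned piece, pin $T$.

There are $2^{O(R^2)}$ relevant classes, so the initial step and the first rule pin $o(n)$ vertices. If the second rule pins $k$ pieces in total, Lemma 2.2(3) gives $\theta'k\le\theta k+o(n)$. Hence $k=o(n)$. By tightness of the piece sizes, only $o(n)$ vertices are pinned.

**An easier problem.** Let $\Pi$ be the group that permutes unpinned pieces of the same type, through fixed isomorphisms with a model of each type, and fixes the pinned vertices. Let $\Pi_0$ be the subgroup preserving classes. Let $E_0$ consist of the edges of $H$ inside a piece or between pinned vertices. It is $\Pi$-invariant. Let $E_1=H\setminus E_0$.

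The labeling of the sample is uniform, so we may compose it with a uniform $\pi\in\Pi$. Reveal $H$, the positions, and everything else except $\pi$ and the noise. The observer now sees
$$G=E_0\cup\pi E_1\cup\text{noise},$$
and the vertex $u$ has the position of $\pi^{-1}u$. Let $\chi=\pi\Pi_0$. This coset records the region of every observed piece.

Let $\mathbb P$ be the law of $(\chi,G)$. Let $\mathbb Q$ be the law under which $G=E_0\cup\text{noise}$ is independent of $\chi$. Expanding the square of the likelihood ratio gives
$$\mathbb E_{\mathbb Q}\big(d\mathbb P/d\mathbb Q\big)^2=\mathbb E\,q^{-|I|},\qquad I=\{e\in E_1:he\in E_1\},$$
where $h$ is uniform in $\Pi_0$.

**The second moment.** The unpinned pieces touched by $I$ fall into groups connected through edges of $I$. For a group of $k$ pieces, put $\nu=k$ if an edge of $I$ joins it to a pinned vertex, and $\nu=k-1$ otherwise. In both cases $\nu\ge k/2$. At most $\theta'\nu$ edges of $I$ touch the group, by the second pinning rule or by Lemma 2.2(3).

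Each unpinned piece has $n^{o(1)}$ neighbors, so there are $n^{1+o(k)}$ possible groups of size $k$. For a given group and value of $\nu$, there are at most $n^{k-\nu+o(k)}$ possible restrictions of $h$. To see this, choose a spanning tree of the group inside $I$, place one piece, and follow the tree. The first piece has at most $n$ possible images, or $n^{o(1)}$ if it must stay adjacent to a pinned vertex.

Every nonempty class has more than $n/N$ unpinned pieces. So prescribed images for any $k$ pieces have probability at most $(eN/n)^k$. Summing over families of disjoint groups gives
$$\mathbb E\,q^{-|I|}\le\prod_{\text{groups}}\big(1+n^{-(1-\alpha\theta')\nu+o(k)}\big)\le\exp\Big(\sum_{k\ge1}n^{1-(1-\alpha\theta')k/2+o(k)}\Big)\le\exp(n^{1-c})\tag{4}$$
for some $c>0$.

**Conclusion.** Up to an arbitrarily small error, we may take $\varphi$ to be a mean-zero function of the two regions. We may also ignore the pinned vertices. The normalized sum $Z$ in the theorem is then a function of $(\chi,G)$.

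Under $\mathbb Q$, condition on $G$. The equidistribution of pieces gives $\mathbb E Z=o(1)$, uniformly in $D$. Transposing two pieces changes $Z$ by $O(R/n)$. Azuma's inequality for random permutations therefore gives
$$\mathbb Q(|Z|>\varepsilon)\le2\exp(-c\varepsilon^2n/R^2).$$
By Cauchy–Schwarz and (4), $\mathbb P(|Z|>\varepsilon)\to0$.

For the last assertion, clip the estimator $\hat d$ to $[0,\operatorname{diam}M]$, and let $\bar d$ be the mean of $d_M$. Take $D=\hat d-\bar d$ and $\varphi=d_M-\bar d$. The cross term in the mean squared error then vanishes in the limit. ∎

## 6 Concluding remarks

At constant true degree, the noise that a hidden manifold can withstand is set by tree-packing percolation. Apart from the exceptional degrees, there is no gap in the exponent between what is statistically possible and what polynomial time achieves.

Several questions remain. We do not treat the critical case $\alpha\theta_c=1$. We expect the countable exceptional set to be unnecessary, but have not proved this. Our proof gives no usable bound on $K$, so the filter is not yet a practical one. Finally, we assume a uniform measure on a manifold, whereas [17] allows doubling measures at higher degree. For a non-uniform density, one expects recoverable and unrecoverable regions to coexist.

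## References

1. M. Aizenman, J. Chayes, L. Chayes, J. Fröhlich, L. Russo. On a sharp transition from area law to perimeter law in a system of random surfaces. *Comm. Math. Phys.*, 1983.
2. P. Antal, A. Pisztora. On the chemical distance for supercritical Bernoulli percolation. *Ann. Probab.*, 1996.
3. B. Bollobás, O. Riordan. The critical probability for random Voronoi percolation in the plane is 1/2. *Probab. Theory Related Fields*, 2006.
4. D. Contreras, S. Martineau, V. Tassion. Supercritical percolation on graphs of polynomial growth. *Duke Math. J.*, 2024.
5. W. Cunningham. Optimal attack and reinforcement of a network. *J. ACM*, 1985.
6. J. Ding, Y. Wu, J. Xu, D. Yang. Consistent recovery threshold of hidden nearest neighbor graphs. arXiv:1911.08004.
7. S. Diskin, P. Easo, R. Radhakrishnan, B. Sudakov, V. Tassion. Supercritical sharpness of percolation. arXiv:2603.03257.
8. K. Dubin, C. Gorski, M. Michelen. The geometry of the giant component of random geometric graphs. arXiv:2606.01627.
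9. H. Duminil-Copin, G. Kozma, V. Tassion. Upper bounds on the percolation correlation length. In *In and Out of Equilibrium 3*, 2021.
10. E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
11. G. Grimmett, J. Marstrand. The supercritical phase of percolation is well behaved. *Proc. Roy. Soc. London A*, 1990.
12. H. Huang, P. Jiradilok, E. Mossel. Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434.
13. M. Kahle, M. Tian, Y. Wang. Local cliques in ER-perturbed random geometric graphs. *ISAAC*, 2019.
14. D. Lee, F. Pernice, A. Rajaraman, I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.
15. C. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.
16. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
17. S. Parthasarathy, D. Sivakoff, M. Tian, Y. Wang. A quest to unravel the metric structure behind perturbed networks. arXiv:1703.05475.
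18. M. Penrose. Supercritical phase of the random connection model. arXiv:2508.11562.
19. O. Riordan. Spanning subgraphs of random graphs. *Combin. Probab. Comput.*, 2000.
20. T.-S. Tay. Rigidity of multi-graphs I. *J. Combin. Theory Ser. B*, 1984.
21. W. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 1961.
22. D. Watts, S. Strogatz. Collective dynamics of 'small-world' networks. *Nature*, 1998.

## Appendix A. Proof of the finite-size criterion

We first show that a strong subgraph is likely to pass near both $x$ and $y$. We then shrink the two targets one scale at a time. The main increase of intensity at each scale is confined to an annulus at that scale, so these increases do not accumulate.

A *configuration* is a finite set of points in a bounded domain, with every pair marked open or closed. The configuration *in* a set consists of the points there and the marks among them. Moving points keeps their marks. An event is *increasing* if it is preserved by adding points and opening pairs. We work with completed measures, so events asserting that a suitable motion exists are measurable.

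We allow a non-constant intensity in $[\lambda,2\lambda]$ and a connection radius in $[1,2]$. To *raise* either one by $\beta$ means to multiply it by $e^\beta$. By scaling, a small raise of the radius is equivalent to a small raise of the intensity. Constants depend only on $d,\lambda,p$.

For an increasing event $A$, let $\operatorname{Piv}_Y(A)$ be the expected number of points in $Y$ whose removal destroys $A$. When the intensity in $Y$ is raised by $\beta$, we have
$$\frac{d}{d\beta}\mathbb P(A)=\operatorname{Piv}_Y(A),\qquad \mathbb E\operatorname{Var}(1_A\mid\text{configuration outside }Y)\le\operatorname{Piv}_Y(A).\tag{5}$$
The first is the Margulis–Russo formula and the second is the Poincaré inequality. To obtain the second with marks, split $Y$ into small cells, and group each cell with the marks of all pairs meeting it. The Efron–Stein decomposition bounds the variance by the sum, over cells, of the probability that emptying the cell destroys $A$. Then let the mesh tend to zero.

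### A.1 Boosting by small rotations

**Lemma A.1.** Let $\rho$ be large and $\Lambda=\log\rho$. Let $U=\{\rho_1\le|y|\le\rho_2\}$, where $\sqrt\rho\le\rho_1$ and $\rho_1+1\le\rho_2\le2\rho$, and let the intensity on $U$ be radial. Let $A$ be an increasing event of the configuration in $U$ that ignores the marks of pairs at distance more than $2$. Suppose $\mathbb P(A)\ge\exp(-\Lambda^{1/5})$.

Raise the intensity by $\Lambda^{-1/10}$. Then, with probability at least $1-\exp(-\Lambda^{1/5})$, the configuration can be brought into $A$ by a rotation $g$ with $\|g-I\|\le\rho^{-1/4}$, followed by moving each point within $U$ by at most $\Lambda^{-5}$.

*Proof.* Put $T=\lceil\Lambda^{1/4}\rceil$, $w=\Lambda^{-1/10}/T$ and $\zeta=\Lambda^{-6}$. Let $A^\zeta$ be the event that moves of size at most $\zeta$ bring the configuration into $A$.

We show that after a raise by $w$, there is a rotation $g$ with $\|g-I\|\le\rho^{-1/3}$ such that the log-odds of $A^\zeta\cup g^{-1}A^\zeta$ exceed the original log-odds of $A$ by $1/2$, unless the desired probability is already reached. Repeating this $T$ times proves the lemma. Throughout, the events ignore marks at distance more than $3$.

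**Encoding.** Partition $U$ into cells of diameter at most $\zeta$ and volume at least $c\zeta^d$. Let $N_i$ be the number of points in cell $i$. Give the cell *slots* $v=(i,k)$ for $1\le k\le\lceil\Lambda\rceil$, with independent bits $\xi_v$ of mean
$$p_v=\mathbb P(N_i\ge k\mid N_i\ge k-1)\in[\Lambda^{-O(1)},1/2].$$
Slot $(i,k)$ is occupied if $\xi_{i,1}=\dots=\xi_{i,k}=1$. If $p>0$, add a mark bit for each pair of slots whose cells are within distance $4$.

Let $f=1$ if the occupied slots can be positioned in their cells so that $A$ holds. This function is increasing. Couple the bits with the configuration by ordering the points of each cell at random. Then $f=1$ implies $A^\zeta$. Conversely, $A$ implies $f=1$ unless some cell has more points than slots, which has probability at most $1/\rho$. This error changes the log-odds by $o(1)$.

Write $b=\mathbb Ef$ and $\mathcal V=b(1-b)$. Let $I_v$ be the probability that setting $\xi_v=0$ changes $f$. Under a raise,
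$$\frac{d}{d\beta}\log p_v=\mathbb E[N_i\mid N_i\ge k]-\mathbb E[N_i\mid N_i\ge k-1]\ge1-p_v\ge\tfrac12 .$$
Hence $db/d\beta\ge\frac12\sum_vI_v$. If the log-odds of $b$ grow by $1$ over $\beta\in[0,w]$, we take $g=I$. Otherwise there is a $\beta$ in this interval at which
$$\sum_vI_v\le2\mathcal V/w.$$
We work at this $\beta$.

**A small junta.** The *block* of $v$ consists of $\xi_v$ and all mark bits at $v$. After $\xi_v$ is set to $0$, the function $f$ no longer depends on this block. So the Fourier weight of $f$ on sets meeting the block is at most $I_v$.

Put $k=\lceil 2000/w\rceil$. The sets meeting more than $k$ blocks carry weight at most $\mathcal V/1000$. Every other set has at most $k^2=O(\Lambda^{0.7})$ bits.

For a bit $x$, put $f_x=f-\mathbb E_xf$ and $\operatorname{Inf}_x=\|f_x\|_2^2$. Each block has $\Lambda^{O(1)}$ bits, so $\sum_x\operatorname{Inf}_x\le\Lambda^{O(1)}\mathcal V$.

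Hypercontractivity [16, Chapter 10] states that $\|h^{\le m}\|_2^2\le(C/\pi)^m\|h\|_{4/3}^2$ on any finite product space whose factors have all atoms of mass at least $\pi$. Since $|f_x|\le1$ and $\mathbb E|f_x|=2\operatorname{Inf}_x$, it gives
$$\|f_x^{\le k^2}\|_2^2\le\Lambda^{O(k^2)}\operatorname{Inf}_x^{3/2}=\rho^{o(1)}\operatorname{Inf}_x^{3/2}.$$
Summed over the bits with influence below a suitable threshold $\rho^{-o(1)}$, this is at most $\mathcal V/1000$. Only $\rho^{o(1)}$ bits lie above the threshold. Round the conditional expectation of $f$ given these bits. We obtain a Boolean function $f'$ that depends on $\rho^{o(1)}$ cells and satisfies $\mathbb P(f\ne f')\le\mathcal V/100$.

**A second copy.** Choose $g$ uniformly among the rotations with $\|g-I\|\le\rho^{-1/3}$. Since $|y|\ge\sqrt\rho$ on $U$, the image of a given cell meets another given cell with probability $O(\rho^{-1/6})$. Hence some $g$ moves all the cells used by $f'$ off themselves.

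The values of $f'$ on the configuration and on its rotation, encoded with independent auxiliary randomness, are then independent and identically distributed. So both copies of $f$ vanish with probability at most
$$(1-b+\mathcal V/100)^2+2\mathcal V/100\le(1-b)(1-0.95\,b).$$
The odds grow by a factor of at least $1.95>e^{1/2}$, as required. ∎

### A.2 Shrinking the target

Fix a domain containing $B(3\rho)$ and a *root* outside this ball. The root is either the set of vertices in a fixed ball or the single vertex obtained by identifying them. Let $\mathcal C$ be the union of the $\theta$-strong subgraphs of the domain that meet the root. We use three properties.

- $\mathcal C$ increases with the configuration and the connection radius.
- Each vertex of $\mathcal C$ is joined to the root by a path in $\mathcal C$.
- Moving points within $B(3\rho)$ without losing edges removes no vertex from $\mathcal C$.

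With $\Lambda=\log\rho$ and $C_0=d(10d+15)+1$, define
$$t=\rho\Lambda^{-10},\qquad\tau=\Lambda^{-C_0},\qquad \rho'=\rho\exp(-\Lambda^{1/6}).$$
Let $t'$ and $\tau'$ be the values of $t$ and $\tau$ at scale $\rho'$. Let $\mathcal R_\rho$ be the increasing event
$$\mathbb P\big(\mathcal C\text{ meets }B(t)\ \big|\ \text{configuration outside }B(\rho)\big)\ge\tau .$$

**Lemma A.2.** Let $\rho$ be large, and let the intensity be radial on $B(3\rho)$ and constant on $B(\rho)$. Raise the connection radius and the whole intensity by $2\Lambda^{-2}$. Raise the intensity on $\{\rho'\le|y|\le2\rho\}$ by a further $\Lambda^{-1/10}$. Then
$$\mathbb P_{\rm new}(\mathcal R_{\rho'})\ge\mathbb P_{\rm old}(\mathcal R_\rho)-4\Lambda^{-2}.$$

*Proof.* Let $\mathcal R$ denote the old event $\mathcal R_\rho$, regarded as a fixed set of configurations. In Steps 1 and 2 we condition on a configuration outside $B(\rho)$ that belongs to $\mathcal R$.

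**Step 1: a smaller target somewhere.** Take a grid of points $z\in B(\rho/2)$ with spacing $t'/\sqrt d$. Let $E_z$ be the event that $\mathcal C$ meets $B(z,t')$, and put
$$\phi(z)=e^{-|z|/t},\qquad \mathcal N=\sum_z\phi(z)\,\mathbb P(E_z).$$
Then $e^{-2}\tau\le\mathcal N\le\rho^d$. So as the intensity in $B(\rho)$ is raised by $\beta\in[0,\Lambda^{-2}]$, there is a $\beta$ at which $d\mathcal N/d\beta\le\Lambda^4\mathcal N$. We work at this $\beta$.

Call $z$ *central* if $|z|\le\Lambda^2t$. The other grid points contribute at most $\rho^de^{-\Lambda^2}\le\mathcal N/4$.

Put $D=\Lambda^{10d+5}$, and let $E_z^+$ be the event that $\mathcal C$ meets $B(z,D\rho')$. Since $D\rho'=o(t)$, the weight $\phi$ changes by a factor $1+o(1)$ across this ball. Let $X_z$ and $Y_z$ be the conditional probabilities of $E_z$ and $E_z^+$ given the configuration outside $B(z,\rho')$.

Resample $B(z,\rho')$. The event that $E_z$ holds before and $E_z^+$ fails after has probability $\mathbb E[X_z(1-Y_z)]$. On this event, follow a path of the original $\mathcal C$ from $B(z,t')$ toward the root. It shows that at least $D$ events $E_{z'}$, with $B(z',t')\subseteq B(z,D\rho')$, hold before and fail after.

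By (5), this happens to a given $E_{z'}$ with probability at most $\operatorname{Piv}_{B(z,\rho')}(E_{z'})$. Every point lies in $O(\Lambda^{10d})$ of the balls $B(z,\rho')$. Therefore
$$\sum_{z\text{ central}}\phi(z)\,\mathbb E[X_z(1-Y_z)]\le\frac{C\Lambda^{10d}}{D}\,\frac{d\mathcal N}{d\beta}\le\frac{\mathcal N}4 .$$
Also, $E_z^+$ implies one of $O((D\Lambda^{10})^d)$ nearby events $E_{z'}$. By the choice of $C_0$,
$$\tau'\sum_{z\text{ central}}\phi(z)\,\mathbb EY_z\le C\tau'(D\Lambda^{10})^d\mathcal N\le\frac{\mathcal N}4 .$$
Now $X_z\le X_z(1-Y_z)+\tau'Y_z+1\{X_z\ge\tau'\}$. It follows that
$$\sum_{z\text{ central}}\mathbb P(X_z\ge\tau')\ge\mathcal N/4.$$
There are at most $\exp((d+1)\Lambda^{1/6})$ central points. So one of them satisfies
$$\mathbb P(X_z\ge\tau')\ge\mu:=\exp(-(d+2)\Lambda^{1/6}).$$
By monotonicity, this remains true at $\beta=\Lambda^{-2}$.

**Step 2: recentering.** Let $\chi$ be a smooth cutoff at scale $\rho$, supported in $B(\rho)$ and equal to $1$ on $B(\rho/2)$. The vector field with components
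$$\frac1{d-1}\sum_j\partial_j\big(\chi(y)(z_jy_i-z_iy_j)\big)$$
is divergence free and equals $-z$ on $B(\rho/2)$. Its time-one flow preserves volume, fixes the outside of $B(\rho)$, and translates $B(z,\rho')$ onto $B(\rho')$. Its Lipschitz constant is $1+O(|z|/\rho)=1+O(\Lambda^{-8})$.

The point $z$ depends only on the configuration outside $B(\rho)$, so this map preserves the conditional law. It loses no edge once the connection radius is raised by $\Lambda^{-2}$.

Raise the radius and the whole intensity by $\Lambda^{-2}$, relative to their old values. Let $\mathcal R'$ be the event $\mathcal R_{\rho'}$ for these parameters, again regarded as a fixed set. We have shown that
$$\mathbb P(\mathcal R'\mid\text{configuration outside }B(\rho))\ge\mu\quad\text{on }\mathcal R.\tag{6}$$

**Step 3: a shell that hardly matters.** Raise the whole intensity by a further $\beta\in[0,\Lambda^{-2}]$, chosen by (5) so that $\operatorname{Piv}(\mathcal R')\le\Lambda^2$. Inequality (6) persists, and $\mathbb P(\mathcal R)$ has not decreased.

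The annulus $\{\rho\le|y|\le2\rho\}$ contains $\lfloor\rho^{0.1}\rfloor$ disjoint shells of width $\rho^{0.9}$. One of them, say $\Sigma=\{u<|y|<u+\rho^{0.9}\}$, has $\operatorname{Piv}_\Sigma(\mathcal R')\le\rho^{-0.09}$.

Let $\Psi$ be the conditional probability of $\mathcal R'$ given the configuration outside $\Sigma$, and let $A=\{\Psi\ge1-\Lambda^{-2}\}$. By (5), $\mathbb E[\Psi(1-\Psi)]\le\rho^{-0.09}$. Hence
$$\mathbb P(\mathcal R'\setminus A)\le\Lambda^2\rho^{-0.09}.$$

Let $O$ be the configuration beyond the outer boundary of $\Sigma$. With probability at least $\mathbb P(\mathcal R)-\Lambda^{-2}$, we have $\mathbb P(\mathcal R\mid O)\ge\Lambda^{-2}$, and then $\mathbb P(\mathcal R'\mid O)\ge\mu\Lambda^{-2}$ by (6). Markov's inequality now shows that, with probability at least $\mathbb P(\mathcal R)-2\Lambda^{-2}$,
$$\mathbb P(A\mid O)\ge\tfrac12\mu\Lambda^{-2}\ge\exp(-\Lambda^{1/5}).$$

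**Step 4: boosting.** Fix such an $O$. Then $A$ is an increasing event of the configuration in $U=\{\rho'\le|y|\le u\}$. Apply Lemma A.1. With probability at least $1-\exp(-\Lambda^{1/5})$, a rotation $g$ and small moves bring this configuration into $A$. They depend only on $O$ and the configuration in $U$.

Extend $g$ to a map that equals $g$ on $B(u)$, is the identity beyond $\Sigma$, and rotates the spheres of $\Sigma$ by linearly interpolated amounts. This map and its inverse have Lipschitz constant
$$1+O(\rho\cdot\rho^{-1/4}\cdot\rho^{-0.9})=1+O(\rho^{-0.15}).$$
It preserves the conditional laws of the unrevealed configurations in $\Sigma$ and in $B(\rho')$. It also preserves the target $B(t')$.

By the definition of $A$, the transformed configuration lies in $\mathcal R'$ with conditional probability at least $1-\Lambda^{-2}$. Undoing the transformation loses no edge once the radius is raised by another $\Lambda^{-2}$. The original configuration then lies in $\mathcal R_{\rho'}$ for the new parameters.

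Completing the raises to the amounts in the statement only helps. The total loss of probability is at most $4\Lambda^{-2}$. ∎

### A.3 Proof of Theorem 3.1

**The top scale.** With positive probability, a vertex of $B(0,1)$ lies in arbitrarily large finite $\theta$-strong subgraphs. By the Borel–Cantelli lemma, there are infinitely many $L=2^k$ for which the following has probability at least $k^{-2}$: some $\theta$-strong subgraph meets $B(0,1)$, leaves $B(0,L)$, and stays in $B(0,2L)$.

Fix such an $L$. Take $x=0$ and $L/20\le|y|\le L$, and put $h=L/(\log L)^{11}$. The subgraph is connected, so it passes within distance $1$ of the sphere of radius $|y|$. Cover this neighborhood of the sphere by $(\log L)^{O(1)}$ balls of radius $h$ centered on the sphere. By rotation invariance, with probability at least $(\log L)^{-O(1)}$ some $\theta$-strong subgraph in $B(x,2L)$ meets both $B(x,h)$ and $B(y,h)$.

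Apply Lemma A.1 with $\rho=10L$ to the annulus of radii $5L$ and $15L$ about a point at distance $10L$ from $x$. The allowed motions displace points by $O(L^{3/4})=o(h)$. So after raises of size $o(1)$, with probability $1-o(1)$ some $\theta$-strong subgraph in $B(x,3L)$ meets both $B(x,2h)$ and $B(y,2h)$.

**Shrinking at $x$.** Use the domain $B(x,3L)$, the root $B(y,2h)$, and the initial scale $\rho_0=L/200$. The target radius at scale $\rho_0$ exceeds $2h$, so $\mathbb P(\mathcal R_{\rho_0})=1-o(1)$.

Apply Lemma A.2 repeatedly, until $\log\rho$ first falls below a large constant $\Lambda_*$. Its hypotheses on the intensity are preserved at every step. Successive values of $\Lambda$ differ by at least $1$, so the losses of probability and the global raises sum to $O(1/\Lambda_*)$. Every point lies in at most two of the annuli, so the local raises total at most $2\Lambda_*^{-1/10}$ at each point.

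Put $a=e^{\Lambda_*}+2$. On the final event $\mathcal R_\rho$, some configuration in $B(x,\rho)$ makes $\mathcal C$ enter that ball. Identify the vertices of $B(x,a)$. By Lemma 2.2, the resulting vertex lies in a $\theta$-strong subgraph that meets $B(y,2h)$.

The contracted graph does not depend on the configuration in $B(x,\rho)$, because all edges at those points become loops. The conclusion therefore holds surely on $\mathcal R_\rho$, that is, with probability $1-O(1/\Lambda_*)-o(1)$.

**Shrinking at $y$.** Now take the contracted vertex at $x$ as the root. The balls $B(x,3\rho_0)$ and $B(y,3\rho_0)$ are disjoint, so the intensity near $y$ is still constant. Repeating the argument at $y$ shows that $B(x,a)$ and $B(y,a)$ are linked in $B(x,3L)$ with probability $1-O(1/\Lambda_*)-o(1)$.

In total, the intensity and the connection radius have been raised by at most $O(\Lambda_*^{-1/10})$. Being linked is an increasing event, so we may make both raises uniform and then rescale space to return the radius to $1$. For $\Lambda_*$ large in terms of $\lambda'$ and $\eta$, the resulting intensity is at most $\lambda'$ and the failure probability is at most $\eta$. The constant $a$ does not depend on $L$, and the theorem follows. ∎
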